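# Regularity and Neural Approximation of the $p$-Laplace Flux, Uniformly as $p\to1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flux of the $p$-Laplace problem with a square integrable source belongs to $H^1$, but this estimate degenerates as $p\to1^+$. We determine how smooth the flux is, and how many parameters are needed to approximate it, when the constants must not depend on $p\in(1,2]$. In every dimension $d\ge2$ exactly half a derivative survives, and the length of the flux keeps a full derivative. Hence the fluxes are strongly compact as $p\to1^+$. Networks of gradient–curl type with $N$ parameters attain the uniform $L^2$ rate $N^{-1/(d+1)}$, and no better rate, up to logarithms. The best $N$-dimensional linear spaces attain only $N^{-1/(2d)}$. The proofs exploit the geometry of the level sets of the potential.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^{1,1}$ domain, $1<p\le2$ and $q=\frac p{p-1}$. We study the flux $\sigma$ of the problem

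$$
\sigma=-|\nabla u|^{p-2}\nabla u,\qquad \nabla\cdot\sigma=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

Let $\mathcal K_p$ be the set of fluxes with $f\in L^\infty(\Omega)$ and $\|f\|_{L^2(\Omega)}\le1$, and let $\mathcal K=\bigcup_{1<p\le2}\mathcal K_p$. The flux is homogeneous of degree one in $f$ and depends continuously on $f\in L^q(\Omega)$, so our estimates extend to all such sources.

Hu, Li, Wang, Xu and Zhou [13] approximate $\sigma$ in three dimensions by $\nabla\phi+\nabla\times\psi$, where $\phi$ and $\psi$ are tanh networks. In their experiments small networks remain accurate for $p$ near $1$. Their analysis assumes Sobolev regularity of the exact potentials, and its constants depend on $p$. This suggests a question: *how large must such a network be to reach a given accuracy for all $p\in(1,2]$?*

For fixed $p$, Cianchi and Maz'ya [5] proved that $\mathcal K_p$ is bounded in $H^1(\Omega)$, which gives the rate $N^{-1/d}$ with $N$ parameters. In the passage to $p=1$ one usually works with weak limits of the flux [16], and the dual fields of total variation problems need not be Lipschitz [1]. When $d=2$ and $f=0$, the flux is locally the rotated gradient of a $q$-harmonic function. In that case Xu [19] and Nyström [17] give uniform continuity and Hölder estimates, and Koch, Zhang and Zhou [14] give $H^1$ regularity of the length of the limit. The closest result to ours is that of Bronsard, Golovaty, Lamy and Sternberg [3]. They showed that, for planar Sobolev fields of unit length, an $L^2$ bound on the divergence controls half a derivative in $L^3$, and that this order is optimal. We know of no uniform differentiability estimate for the flux of (1.1).

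We first prove that the worst $L^2$ modulus of continuity in $\mathcal K_p$ is comparable to $t/\sqrt{t+p-1}$ (Theorems 3.3 and 5.2). This leads to the uniform rate $N^{-1/(2d)}$, which no linear space can improve. The main result is that networks do better: their optimal uniform rate is $N^{-1/(d+1)}$, up to logarithms (Theorems 4.4 and 5.2). For $d=3$, accuracy $\epsilon$ thus costs $O(\epsilon^{-3})$ parameters at fixed $p$. Uniformly in $p$ it costs about $\epsilon^{-4}$ with networks and $\epsilon^{-6}$ with linear spaces. The reason is that $\sigma$ is nearly constant on plates of width $\epsilon$ and thickness $\epsilon^2$ tangent to the level sets of $u$, and a network can orient its neurons accordingly. The same parabolic scaling underlies curvelets [4].

Section 2 collects the a priori bounds. Sections 3 and 4 treat regularity and approximation, Section 5 proves sharpness, and Section 6 concludes. The networks are constructed in the appendix. Unless stated otherwise, $c,C>0$ depend only on $d$ and $\Omega$. We write $\|\cdot\|_s$ for the $L^s$ norm and set

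$$
\delta_hv=v(\cdot+h)-v,\qquad \omega_s(v,t)=\sup_{|h|\le t}\|\delta_hv\|_{L^s(\Omega\cap(\Omega-h))},\qquad r=\min\Big\{3,\frac{2d}{d-1}\Big\}.
$$

## 2. Uniform a priori estimates

### 2.1. Tangential derivatives

We use two known results, only qualitatively. For bounded $f$, the solution of (1.1) satisfies $u\in C^1(\overline\Omega)$ [15] and $\sigma\in H^1(\Omega)$ [5, Theorem 2.4]. Local weak solutions have the same regularity in the interior [18], [5, Theorem 2.1].

For a Sobolev vector field $v$, put $a=|v|$, $n=v/|v|$, $P=I-n\otimes n$, and

$$
G=G(v)=|\nabla a|+|P\,Dv\,P|,\qquad [v]=\|v\|_2+\|G(v)\|_2 .
$$

On $\{v=0\}$, where $Dv=0$ a.e., we set $G=0$. Since $P\,Dv\,P=a\,Dn\,P$, the only derivative missing from $G$ is that of $n$ in the direction $n$. The next lemma is the computation behind [5], with the dependence on $p$ made explicit.

**Lemma 2.1.** *The flux satisfies $G(\sigma)^2\le2\operatorname{tr}(D\sigma)^2$ and $(p-1)|D\sigma|^2\le\operatorname{tr}(D\sigma)^2$ a.e., where $(D\sigma)^2$ is the matrix square.*

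*Proof.* By the chain rule, $\nabla u=-|\sigma|^{q-2}\sigma$ is locally in $H^1$. Hence $(I+(q-2)n\otimes n)M$, with $M=D\sigma$, is symmetric a.e. on $\{\sigma\ne0\}$. In an orthonormal basis with $e_d=n$, this means $M_{ij}=M_{ji}$ and $M_{jd}=(q-1)M_{dj}$ for $i,j<d$. Also $\nabla a=(M_{dj})_{j\le d}$. Since $q\ge2$,

$$
\operatorname{tr}M^2=|PMP|^2+M_{dd}^2+2(q-1)\sum_{j<d}M_{dj}^2\ \ge\ |PMP|^2+|\nabla a|^2+(p-1)\sum_{j<d}M_{jd}^2 .\qquad\square
$$

**Lemma 2.2.** *Every $\sigma\in\mathcal K_p$ satisfies $[\sigma]+\sqrt{p-1}\,\|D\sigma\|_2\le C$.*

*Proof.* The functional $J(v)=\int_\Omega(\nabla\cdot v)^2-\operatorname{tr}(Dv)^2$ depends only on the trace of $v\in H^1(\Omega)$. Let $\nu$ be a Lipschitz extension of the outer normal and $b=\sigma\cdot\nu$. Since $\sigma=b\nu$ on $\partial\Omega$,

$$
J(\sigma)=J(b\nu)=\int_\Omega Y\cdot\nabla(b^2)+b^2\,\nabla\cdot Y,\qquad Y=(\nabla\cdot\nu)\nu-D\nu\,\nu .
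$$

Both $Y$ and $\nabla\cdot Y=(\nabla\cdot\nu)^2-\operatorname{tr}(D\nu)^2$ are bounded. As $b^2-a^2\in W_0^{1,1}(\Omega)$, we may replace $b$ by $a$. Lemma 2.1 and Young's inequality then give

$$
\int_\Omega\operatorname{tr}(D\sigma)^2\le C(1+\|a\|_2^2). \tag{2.1}
$$

It remains to bound $\|a\|_2$. Let $t\ge1$ and $k^{p-1}=t$. Testing (1.1) with the truncation of $u$ at height $k$ gives $\int_{\{|u|<k\}}|\nabla u|^p\le Ck$. Thus $|\{a>t,\ |u|<k\}|\le C/t$. The Poincaré inequality in $W_0^{1,1}$, applied to the truncation, gives $k|\{|u|\ge k\}|\le Ck^{1/p}$, that is, $|\{|u|\ge k\}|\le Ct^{-1/p}$. Hence $|\{a>t\}|\le Ct^{-1/2}$. Now

$$
\|a\|_2\le t|\Omega|^{1/2}+|\{a>t\}|^{\frac12-\frac1r}\|a\|_r,
$$

and $\|a\|_r\le C(1+\|a\|_2)$ by (2.1) and the Sobolev embedding. A large fixed $t$ completes the proof. $\square$

### 2.2. Transformation to the whole space

Let $\mathcal A$ consist of the fields $v\in H^1(\mathbb R^d;\mathbb R^d)$, supported in a fixed large ball, that have a *potential*. By this we mean a function in $W^{1,1}_{\rm loc}(\mathbb R^d)$ whose gradient is a positive multiple of $v(x)$ at almost every $x$ with $v(x)\neq0$.

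**Lemma 2.3.** *Every $\sigma\in\mathcal K$ coincides in $\Omega$ with a sum of at most $C$ fields $v\in\mathcal A$ with $[v]\le C$.*

*Proof.* For a cutoff $\zeta\ge0$ we have $G(\zeta v)\le\zeta G(v)+|\nabla\zeta||v|$. By a partition of unity it suffices to extend $\sigma$, and its potential $-u$, across a boundary patch where $\Omega=\{x_d>\gamma(x')\}$. Let $\Psi(x)=(x',2\gamma(x')-x_d)$. Below the graph put

$$
\tilde u=-u\circ\Psi,\qquad \tilde n=-\frac{D\Psi^T(n\circ\Psi)}{|D\Psi^T(n\circ\Psi)|},\qquad \tilde\sigma=(a\circ\Psi)\,\tilde n .
$$

On the graph $\sigma$ is normal and $D\Psi^T\nu=-\nu$, so the traces match. The extension is therefore in $H^1$, with potential $-\tilde u$ below the graph. If $\xi\perp\tilde n$, then $D\Psi\,\xi\perp n\circ\Psi$. Since $D\Psi$ is Lipschitz, it follows that $G(\tilde\sigma)\le C(G(\sigma)+a)\circ\Psi$. Now apply Lemma 2.2. $\square$

**Remark 2.4.** For a local solution with arbitrary boundary values and a cutoff $\zeta\ge0$, integration by parts gives

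$$
\int\zeta^2\operatorname{tr}(D\sigma)^2=\int\zeta^2f^2+2f\,\sigma\cdot\nabla(\zeta^2)+D^2(\zeta^2)\sigma\cdot\sigma .
$$

Thus $[\zeta\sigma]\le C(\zeta)(\|f\|_2+\|\sigma\|_2)$. The regularity and approximation bounds below therefore also hold in the interior for inhomogeneous boundary conditions, with this factor.

## 3. Regularity analysis

We begin with a version of the planar estimate of [3] for fields whose length varies and may vanish. The proof uses a two-point identity of the kind developed in [10, 11, 12].

**Lemma 3.1.** *Let $v:\mathbb R^2\to\mathbb R^2$ have compact support and belong to $W^{1,s}$ for all $s<2$. Then $\|\delta_hv\|_r^2\le C|h|\,\|aG\|_{r/2}$.*

*Proof.* We use only that $2<r\le3$. Write $v=am$, $m=(\cos\theta,\sin\theta)$, $m^\perp=(-\sin\theta,\cos\theta)$ and $\kappa=m^\perp\cdot\nabla\theta$, where $a\nabla\theta=Dv^Tm^\perp$. Then $G=|\nabla a|+a|\kappa|$. Let $E=\|aG\|_{r/2}$. First,

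$$
\|\delta_ha\|_r^2\le\|\delta_h(a^2)\|_{r/2}\le2|h|E. \tag{3.1}
$$

*Step 1. A two-point matrix.* Subscripts $1,2$ denote values at two points $x,y$, and $w=\theta_2-\theta_1\in[-\pi,\pi]$. For a constant $K>0$ define the periodic functions

$$
j=|\sin(w/2)|^r-K(1-\cos w),\qquad k=-j\sin w,\qquad b=k+k''.
$$

Then $k\in C^3$, and

$$
T=k\,m_1\otimes m_2+k'\,(m_1\otimes m_2^\perp-m_1^\perp\otimes m_2)-k''\,m_1^\perp\otimes m_2^\perp
$$

is a $C^1$ function of $(\theta_1,\theta_2)$. Direct computation gives

$$
\partial_{\theta_1}T=m_1^\perp\otimes(b\,m_2+b'm_2^\perp),\qquad \partial_{\theta_2}T=(b\,m_1-b'm_1^\perp)\otimes m_2^\perp, \tag{3.2}
$$

and $T^{12}-T^{21}=j''\sin^2w-2j$. In the last expression, the first term of $j$ contributes $2^{-r}(r-2)(r+1)|w|^r(1+o(1))$ as $w\to0$. The second contributes $K(1-\cos w)^2(2+\cos w)$. We can therefore fix $K$ so that

$$
T^{12}-T^{21}\ge c|w|^r,\qquad |T|+|b|\le C|w|,\qquad |b'-3K|\le C|w|^{r-2}. \tag{3.3}
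$$

*Step 2. A differential inequality.* By rotation, let $h=te_1$ with $t>0$. Put $\mu=a_1a_2/(a_1+a_2)$ and $Z=\mu^rT$. This is a $C^1$ function of $(v_1,v_2)\in\mathbb R^4$ with gradient $O(\mu^{r-1})$. Hence

$$
I(t)=\int(Z^{12}-Z^{21})(x,x+te_1)\,dx
$$

is absolutely continuous, with $I(0)=0$. Since $\int(\partial_{x_i}+\partial_{y_i})Z\,dx=0$ along $y=x+h$,

$$
I'(t)=-\int\sum_{i=1}^2\big(\partial_{x_i}Z^{i2}+\partial_{y_i}Z^{2i}\big)\,dx .
$$

By (3.2), (3.3) and $|w|\le C|w|^{r-2}$, the integrand equals

$$
3K\mu^r(\kappa_1m_1^\perp-\kappa_2m_2^\perp)\cdot e_2+O\big((\mu|w|)^{r-2}(a_1G_1+a_2G_2)\big).
$$

By Hölder's inequality the remainder contributes at most $CEI^{1-2/r}$. After a translation in the $\kappa_2$ term, the main term contributes at most

$$
C\int|\kappa(x)|\,|\mu^r(x,x+h)-\mu^r(x-h,x)|\,dx .
$$

With $D=|a(x+h)-a(x-h)|$, the difference of the weights is at most $ra^{r-1}\min\{a,D\}\le ra^2D^{r-2}$. By (3.1) the integral is at most $CE(tE)^{(r-2)/2}$.

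Thus $Y=I+(tE)^{r/2}$ satisfies $Y'\le CEY^{1-2/r}$, and so $I\le C(tE)^{r/2}$. The lemma follows from (3.1), (3.3) and $|v_1-v_2|\le|a_1-a_2|+2\mu|w|$. $\square$

In higher dimensions we slice by random planes. Sections of the level sets may have large curvature, but the resulting singularity is integrable.

**Proposition 3.2.** *Every $v\in\mathcal A$ satisfies $\|\delta_hv\|_r\le C|h|^{1/2}[v]$.*

*Proof.* The Sobolev inequality for $a$ gives $\|aG\|_{r/2}\le C[v]^2$. This settles $d=2$, so let $d\ge3$.

Let $\Pi$ be the orthogonal projection onto a uniformly distributed two-plane. For a unit vector $n$, the mean $\mathbb E|\Pi n|^{-s}$ is finite for $s<2$ and independent of $n$. So, for almost every $\Pi$, we have $\Pi n\ne0$ a.e. on $\{v\ne0\}$ and $|Dv|/|\Pi n|\in L^s$ for all $s<2$. The field

$$
v^\Pi=am,\qquad m=\Pi n/|\Pi n|,
$$

then lies in $W^{1,s}$, as one sees by replacing $|\Pi n|$ by $(|\Pi n|^2+\delta)^{1/2}$ and letting $\delta\to0$.

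The vector $m^\perp$ in the plane is orthogonal to $n$, and $\kappa=m^\perp\cdot Dn\,m^\perp/|\Pi n|$. Thus on almost every translate of the plane, $G(v^\Pi)\le G(v)/|\Pi n|$. Apply Lemma 3.1 on these translates, with $h=te$ and $e$ a uniformly distributed unit vector of the plane. This gives

$$
\mathbb E\,\|\delta_{te}v^\Pi\|_r^r\le Ct^{r/2}\int(aG)^{r/2}\,\mathbb E|\Pi n|^{-r/2}\,dx\le Ct^{r/2}[v]^r. \tag{3.4}
$$

To recover $v$, fix $e$. The angle between unit vectors $n_1,n_2$, divided by $\pi$, is the probability that $\xi\cdot n_1$ and $\xi\cdot n_2$ have opposite signs for $\xi$ uniform on $S^{d-1}$. For $\xi$ uniform on the unit circle of the plane, the same probability gives the angle between $m_1$ and $m_2$. In polar coordinates about $e$, the first distribution of $\xi$ is at most $C$ times the average of the second over planes containing $e$. Hence $|n_1-n_2|\le C\,\mathbb E\big(|m_1-m_2|\,\big|\,e\big)$.

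Since $|v_1-v_2|^2=(a_1-a_2)^2+a_1a_2|n_1-n_2|^2$, Jensen's inequality shows that (3.4) also holds with $v$ in place of $v^\Pi$. Finally, average $\|\delta_hv\|_r\le\|\delta_yv\|_r+\|\delta_{h-y}v\|_r$ over $|y|<|h|$. $\square$

**Theorem 3.3.** *For $1<p\le2$, $\sigma\in\mathcal K_p$ and $t>0$,*

$$
\big\||\sigma|\big\|_{H^1(\Omega)}\le C,\qquad \omega_r(\sigma,t)\le Ct^{1/2},\qquad \omega_2(\sigma,t)\le\frac{Ct}{\sqrt{t+p-1}} .
$$

*In particular, $\mathcal K$ is bounded in $B^{1/2}_{r,\infty}(\Omega)$ and relatively compact in $L^2(\Omega)$.*

*Proof.* The first bound is part of Lemma 2.2. The second, and compactness, follow from Lemma 2.3 and Proposition 3.2. Lemma 2.2 and an $H^1$ extension give $\omega_2(\sigma,t)\le Ct/\sqrt{p-1}$. Together with the second bound, this gives the third. $\square$

Weak $L^2$ limits of fluxes as $p\to1^+$ are therefore strong limits. There is also a consequence at $p=1$.

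**Corollary 3.4.** *Let $|z_0|\le1$ in $\Omega$ and $f=\nabla\cdot z_0\in L^2(\Omega)$. There is a field $z$ with $|z|\le1$, $\nabla\cdot z=f$ and*

$$
\big\||z|\big\|_{H^1(\Omega)}+\sup_{t>0}t^{-1/2}\omega_r(z,t)\le C\|f\|_2 .
$$

*Proof.* For each $q\ge2$, localization, translation and mollification give $z_q\in C^\infty(\overline\Omega)$ with $\|z_q-z_0\|_q+\|\nabla\cdot z_q-f\|_2\le1/q$. The flux $\sigma_q$ with source $\nabla\cdot z_q$ minimizes the $L^q$ norm among fields with this divergence. Hence $\|\sigma_q\|_q\le|\Omega|^{1/q}+1/q$. By Theorem 3.3, a subsequence converges in $L^2$ as $q\to\infty$ to a field with the stated properties. $\square$

The dual of the Rudin–Osher–Fatemi denoising problem with zero Dirichlet data involves $z$ only through $\nabla\cdot z$ and the constraint $|z|\le1$. So it has a solution in $B^{1/2}_{r,\infty}(\Omega)$ for every $L^2$ datum.

## 4. Approximation analysis

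Fix $v\in\mathcal A$ and a potential, again denoted by $u$, and choose Borel representatives of both. Let $\ell>0$ be small. Where $v(x)\ne0$, we measure how far the level set through $x$ is from its tangent plane by

$$
\lambda(x)=\ell^{-d}|D_x|,\qquad D_x=\{z\in B_\ell(x):\ (u(z)-u(x))\,(z-x)\cdot n(x)\le0\}.
$$

Elsewhere put $\lambda=0$. The first lemma expresses the fact that level sets do not cross.

**Lemma 4.1.** *There is $c_0=c_0(d)\ge1$ such that, if $v(x),v(y)\ne0$ and $|x-y|\le\ell/2$, then*

$$
|n(x)-n(y)|\le c_0\big(\lambda(x)+\lambda(y)+\ell^{-1}|(x-y)\cdot n(x)|\big).
$$

*Proof.* Let $\alpha=|n(x)-n(y)|$ and $\beta=|(x-y)\cdot n(x)|$. The set

$$
W=\{|h|<\ell/2:\ h\cdot n(y)>0,\ h\cdot n(x)<-\beta\}
$$

is a wedge minus a slab, so $|W|\ge c\alpha\ell^d-C\beta\ell^{d-1}$. Suppose $u(x)\le u(y)$, and let $z\in y+W$. Then $(z-y)\cdot n(y)>0>(z-x)\cdot n(x)$. If $u(z)\le u(y)$, then $z\in D_y$. Otherwise $u(z)>u(x)$ and $z\in D_x$. If $u(x)>u(y)$, the same argument applies to $y-W$. In both cases $|W|\le|D_x|+|D_y|$. $\square$

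Next we bound $\lambda$. Let $\varepsilon=\ell^2$ and $\eta=\mathbf 1_{B_\varepsilon}/|B_\varepsilon|$.

**Lemma 4.2.** *There holds $\|(a\lambda)*\eta\|_2\le C\ell\,|\log\ell|^{1/2}\|G\|_2$.*

*Proof. Step 1. Counting tangent lines.* For a.e. $(x,\xi)\in\{v\ne0\}\times S^{d-1}$ we have $v(x)\cdot\xi\ne0$. Moreover, the restrictions of $u$ and $v$ to the line $x+s\xi$ agree, a.e. and at $s=0$, with absolutely continuous functions. If $v\cdot\xi$ has no zero for $0\le s\le\ell$, then $u$ is strictly monotone on this segment, and almost no point of the segment lies in $D_x$.

If $v\cdot\xi$ does have a zero, then $F_\delta=\min\{a,|v\cdot\xi|/\delta\}$ drops from $a(x)$ to $0$ along the segment, for all small $\delta$. Hence

$$
a(x)\lambda(x)\le\int_{S^{d-1}}\liminf_{\delta\to0}\int_0^\ell|\partial_\xi F_\delta(x+s\xi)|\,ds\,d\xi .
$$

When $|n\cdot\xi|<\delta$ we have $|\xi\cdot Dv\,\xi|\le G+3\delta|Dv|$. Therefore

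$$
|\partial_\xi F_\delta|\le G+\delta^{-1}\mathbf 1_{\{|n\cdot\xi|<\delta\}}(G+3\delta|Dv|).
$$

Let $0\le g\in L^2(\mathbb R^d)$, so that $\varphi=g*\eta$ is bounded and continuous. Multiply by $\varphi(x)$, integrate, and substitute $z=x+s\xi$. By Fatou's lemma and dominated convergence, the term with $Dv$ disappears and

$$
\int a\lambda\varphi\le C\int G(z)\int_0^\ell\Big(\int_{S^{d-1}}\varphi(z-s\xi)\,d\xi+\int_{S^{d-1}\cap n(z)^\perp}\varphi(z-s\xi)\,d\mathcal H^{d-2}(\xi)\Big)ds\,dz . \tag{4.1}
$$

The first term contributes at most $C\ell\|G\|_2\|g\|_2$.

*Step 2. Averages over plates.* For $\rho\ge\varepsilon$ and $v(z)\ne0$ put

$$
T_\rho(z)=\{y\in B_{2\rho}(z):|(y-z)\cdot n(z)|<\varepsilon\},\qquad \mathcal M_\rho g(z)=\frac1{\rho^{d-1}\varepsilon}\int_{T_\rho(z)}g .
$$

In the second term of (4.1), the range $\rho/2<s\le\rho$ defines a measure on the tangent plane with density at most $C\rho^{2-d}$. Its convolution with $\eta$ is at most $C\rho^{2-d}\varepsilon^{-1}\mathbf 1_{T_\rho(z)}$. The same final bound holds for $0<s\le\varepsilon$, with $\rho=\varepsilon$. The second term therefore contributes at most $C\sum_\rho\rho\int G\,\mathcal M_\rho g$, where $\rho=2^i\varepsilon<2\ell$ and $i\ge0$.

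It remains to show that $\|\mathcal M_\rho\|_{L^2\to L^2}^2\le C\log(2\rho/\varepsilon)$. We use Córdoba's argument [6]. Suppose that $T_\rho(z)$ meets $T_\rho(z')$, and let $\alpha=\min_\pm|n(z)\pm n(z')|$. Then

$$
|z-z'|<4\rho,\qquad |(z'-z)\cdot n(z)|\le2\varepsilon+2\rho\alpha,\qquad |T_\rho(z)\cap T_\rho(z')|\le\frac{C\rho^{d-1}\varepsilon^2}{\varepsilon+\rho\alpha}.
$$

So the symmetric kernel of $\mathcal M_\rho\mathcal M_\rho^*$ is at most $C\rho^{1-d}(\varepsilon+|(z'-z)\cdot n(z)|)^{-1}\mathbf 1_{\{|z-z'|<4\rho\}}$. Its integral in $z'$ is at most $C\log(2\rho/\varepsilon)$, and Schur's test applies. Summing over $\rho$ and taking the supremum over $g$ proves the lemma. $\square$

By Lemma 4.2 and Proposition 3.2, the function $E=|v-v*\eta|+(a\lambda)*\eta+\ell(a+|\nabla a|)$ satisfies

$$
\|E\|_2\le C\ell\,|\log\ell|^{1/2}[v]. \tag{4.2}
$$

Up to this error, $v$ is locally a short sum of ridge functions.

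**Proposition 4.3.** *Let $B$ be a ball of radius $\rho=\ell/(8c_0\sqrt d)$, and let $\bar a$ be the mean of $a$ over $2B$. There is a sum $R=\sum_ic_i\mathbf 1_{H_i}$ over at most $C/\ell$ half-spaces, with $c_i\in\mathbb R^d$, such that*

$$
\sum_i|c_i|\le C\bar a,\qquad \|v-R\|_{L^2(B)}\le C\|E\|_{L^2(2B)} .
$$

*Proof.* Center $B$ at $0$ and assume $\bar a>0$. On $X=2B\cap\{v\ne0\}$ let $s(x)=x\cdot n(x)$. We have $(x-y)\cdot n(x)=s(x)-s(y)+y\cdot(n(y)-n(x))$. The last term can be absorbed in Lemma 4.1, which gives

$$
|n(x)-n(y)|\le2c_0\big(\lambda(x)+\lambda(y)+\ell^{-1}|s(x)-s(y)|\big),\qquad x,y\in X .
$$

As in McShane's extension formula, define the components $\Gamma_i(t)$ of a curve $\Gamma:\mathbb R\to\mathbb R^d$ by truncating

$$
\inf_{y\in X}\big\{n_i(y)+2c_0\lambda(y)+2c_0\ell^{-1}|t-s(y)|\big\}
$$

to $[-1,1]$. Then $\Gamma$ is $2c_0\sqrt d/\ell$-Lipschitz, and $|\Gamma(s(x))-n(x)|\le C\lambda(x)$ on $X$.

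For $x\in2B$, the map $t\mapsto x\cdot\Gamma(t)$ is a contraction with constant $1/2$. Its fixed point $S(x)$ is $2\sqrt d$-Lipschitz in $x$, satisfies $|S|<\ell$, and obeys

$$
S(x)>t\iff x\cdot\Gamma(t)>t. \tag{4.3}
$$

On $X$ we have $|S-s|\le2|s-x\cdot\Gamma(s)|\le C\ell\lambda$. Hence $W=\bar a\,\Gamma\circ S$ satisfies $|v-W|\le C(a\lambda+|a-\bar a|)$ on all of $2B$.

Since $W$ is $C\bar a/\ell$-Lipschitz, $|W-W*\eta|\le C\bar a\ell$ on $B$. Writing $v-W=(v-v*\eta)+(v-W)*\eta+(W*\eta-W)$ and using the Poincaré inequality for $a$, we obtain $\|v-W\|_{L^2(B)}\le C\|E\|_{L^2(2B)}$.

Finally, let $t_i=i\ell^2$ and $M=\lceil1/\ell\rceil$, and put

$$
R=\bar a\,\Gamma(t_{-M})+\bar a\sum_{i=-M}^{M-1}\big(\Gamma(t_{i+1})-\Gamma(t_i)\big)\mathbf 1_{\{S>t_i\}} .
$$

Then $|R-W|\le C\bar a\ell$. By (4.3), $R$ has the required form on $B$. $\square$

Let $\mathcal N(L,N,\beta)$ be the class of tanh networks $V:\mathbb R^d\to\mathbb R^{d\times d}$ with at most $L$ hidden layers and at most $N$ nonzero parameters, each bounded by $N^\beta$. With the divergence taken by rows, set

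$$
\sigma_V=\nabla\operatorname{tr}V+\nabla\cdot(V-V^T),\qquad \mathcal E_N=\sup_{\sigma\in\mathcal K}\ \inf_{V\in\mathcal N(L,N,\beta)}\|\sigma-\sigma_V\|_{L^2(\Omega)} .
$$

For $d=3$, $\sigma_V$ is the ansatz $\nabla\phi+\nabla\times\psi$ of [13], with $\phi=\operatorname{tr}V$ and $\psi$ the axial vector of $V-V^T$.

Proposition 4.3 uses $O(\ell^{-1})$ ridges on each of $O(\ell^{-d})$ balls. This count gives the following theorem, proved in Appendix A.

**Theorem 4.4.** *There is $\beta_0=\beta_0(d)$ such that, for $L\ge2$, $\beta\ge\beta_0$ and $N\ge2$,*

$$
\mathcal E_N\le CN^{-\frac1{d+1}}(\log N)^{1/2}.
$$

## 5. Examples and lower bounds

Translation and dilation of $\Omega$ change only constants, so we assume that $\Omega$ contains a sufficiently large ball about $0$. Let $\varrho$ be the distance to the box $[-1,1]^{d-1}\times[-3,-2]$. Choose $0\le\chi\in C_c^\infty(0,4)$ with $\chi=1$ on $[1,3]$, and set

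$$
u_0(x)=-\int_{\varrho(x)}^\infty\chi(s)^{\frac1{p-1}}\,ds .
$$

Its flux $\sigma_0=-\chi(\varrho)\nabla\varrho$ is Lipschitz, compactly supported and independent of $p$. Moreover $\nabla u_0=e_d$ on $B_1$. We perturb $u_0$ in the variables $y=(x'/\epsilon,x_d/\epsilon^2)$, a scaling used in [9] for the infinity Laplacian.

**Lemma 5.1.** *Let $0<\gamma,\epsilon\le\frac12$ and $1<p\le1+\epsilon^2$. Let $W$ be smooth with $|\nabla W|,|D^2W|\le1$, and suppose that $x\mapsto W(y)$ has compact support in $B_1$. The flux $\sigma_W$ of $u=u_0+\gamma\epsilon^2W(y)$ satisfies $\|\nabla\cdot\sigma_W\|_\infty\le C$ and*

$$
\sigma_0-\sigma_W=\gamma\epsilon\big[(\nabla'W(y),0)+O(\gamma+\epsilon/\gamma)\big]. \tag{5.1}
$$

*Proof.* Outside $B_1$ the two fluxes agree. In $B_1$ we have $\nabla u=(\gamma\epsilon\nabla'W,\,1+\gamma\,\partial_dW)$, so $\frac12\le|\nabla u|\le2$, $|n'|\le C\epsilon$ and $1-n_d^2\le C\epsilon^2$. Consider

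$$
-\nabla\cdot\sigma_W=|\nabla u|^{p-2}\big(P+(p-1)\,n\otimes n\big):D^2u .
$$

For $i,j<d$, the entries of $D^2u$ with indices $ij$, $id$ and $dd$ are $O(1)$, $O(\epsilon^{-1})$ and $O(\epsilon^{-2})$. Their coefficients are $O(1)$, $O(\epsilon)$ and $O(\epsilon^2)$, respectively. This proves the first claim. The second follows from $|\nabla u|^{p-1}=1+O(\epsilon^2)$ by expanding $\nabla u/|\nabla u|$. $\square$

Let $d_N$ denote the Kolmogorov width in $L^2(\Omega)$, that is, the least worst-case error of an $N$-dimensional linear space.

**Theorem 5.2.** *For $1<p\le2$, $0<t\le1$ and $N\ge2$, the following hold.*

1. $\displaystyle\sup_{\sigma\in\mathcal K_p}\omega_2(\sigma,t)\ge ct/\sqrt{t+p-1}$.
2. $\displaystyle cN^{-\frac1{2d}}\le\sup_{1<p\le2}d_N(\mathcal K_p)\le d_N(\mathcal K)\le CN^{-\frac1{2d}}$.
3. $\mathcal E_N\ge c\,(N\log N)^{-\frac1{d+1}}$, *where $c$ also depends on $L$ and $\beta$.*

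*The lower bounds persist if only sources with $\|f\|_\infty\le1$ are admitted.*

*Proof.* By Lemma 5.1 and homogeneity, $c\sigma_W\in\mathcal K_p$, with source bounded by $1$. In each part we fix $\gamma$ small and then take $\epsilon\le\epsilon_0$, so that the remainder in (5.1) is negligible. It suffices to consider large $N$.

(1) Take $W=\zeta(x)\sin(y_1+y_d)$, where $\zeta\in C_c^\infty(B_1)$ is radial, nonzero and small in $C^2$. Then

$$
\sigma_0-\sigma_W=\gamma\epsilon\big[\zeta(x)\cos(k\cdot x)\,e_1+O(\gamma+\epsilon/\gamma)\big],\qquad k=\epsilon^{-1}e_1+\epsilon^{-2}e_d. \tag{5.2}
$$

The shift $h=\pi\epsilon^2e_d$ reverses the cosine, so $\omega_2(\sigma_W,\pi\epsilon^2)\ge c\epsilon$. Choose $\epsilon^2=t+p-1$. If $\epsilon\le\epsilon_0$, subadditivity of the modulus gives $\omega_2(\sigma_W,t)\ge ct/\epsilon$. Otherwise use $\omega_2(\sigma_0,t)\ge ct$.

(2) Piecewise constants on a uniform grid give the upper bound, by Lemma 2.3 and Proposition 3.2.

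For the lower bound let $M$ be large and $p=1+1/(2M)$. For every $k\in\mathbb Z^d$ with $M\le|k|\le2M$, choose $\epsilon$ by $\epsilon^{-2}+\epsilon^{-4}=|k|^2$. Rotating the whole construction gives two fluxes satisfying (5.2), with leading term $E_k=\zeta\cos(k\cdot x)\,\xi_k$ for some unit vector $\xi_k$.

Let $X$ have an orthonormal basis $F_1,\dots,F_N$. Bessel's inequality for the Fourier coefficients of $\zeta F_i$ gives $\sum_k\sum_i|(F_i,E_k)|^2\le CN$. There are at least $cM^d$ frequencies, and $\|E_k\|_2^2\to\frac12\|\zeta\|_2^2$. So if $M^d$ is a large fixed multiple of $N$, some $E_k$ has distance at least $\frac12\|\zeta\|_2$ from $X$. One of the two corresponding fluxes then has distance at least $c\epsilon\ge cN^{-1/(2d)}$ from $X$.

(3) We use the standard counting argument, as in [2]. The unit lattice in $y$ has $m\ge c\epsilon^{-d-1}$ cells whose preimages lie in $B_1$. For a set $J$ of these cells, let $W_J$ consist of one fixed smooth bump in each cell of $J$. By the Gilbert–Varshamov bound, there are $e^{cm}$ such sets with pairwise symmetric differences of size at least $m/4$. By (5.1), with $p=1+\epsilon^2$, they give $e^{cm}$ elements of $\mathcal K$ at mutual distance at least $c_1\epsilon$.

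After unused neurons are deleted, $\mathcal N(L,N,\beta)$ has at most $N^{CN}$ sparsity patterns. For each pattern, the map from the parameters to $V\in C^1(\overline\Omega)$ is $N^C$-Lipschitz. Hence, if $\mathcal E_N<c_1\epsilon/4$, covering the parameter cubes yields $\epsilon^{-d-1}\le CN\log(N/\epsilon)$. This fails when $\epsilon$ is a small fixed multiple of $(N\log N)^{-1/(d+1)}$. $\square$

For $d\ge3$, the integrability exponent $r=2d/(d-1)$ in Theorem 3.3 is also optimal. This is seen from the rescaled fluxes $s^{d/2-1}\sigma_0(sx)$ as $s\to\infty$.

## 6. Conclusions

Uniformly as $p\to1^+$, the flux has half a derivative. Gradient–curl networks nevertheless approximate it, up to logarithms, at the rate of an $H^1$ function of $d+1$ variables, and no linear space does so.

The bounds in Theorems 4.4 and 5.2(3) differ by a logarithmic factor. They concern best approximation in $L^2$, and they do not show that minimizing the $L^q$ loss of [13] finds such a network. Whether smooth sources allow better uniform rates is not settled here.

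## Appendix A. Proof of Theorem 4.4

By Lemma 2.3 it suffices to approximate one $v\in\mathcal A$ with $[v]\le1$. Let $U$ be its Newtonian potential. Then $\Delta U=v$, $\|D^2U\|_2=\|v\|_2$ and $\sigma_{DU}=v$. We approximate $DU$ in $H^1(\Omega)$.

*Step 1. Local potentials.* Take a cubic grid of spacing $\rho/(4\sqrt d)$, with $\rho$ as in Proposition 4.3. Let $\chi_Q$ be the multilinear hat functions whose supporting cubes $Q$ meet $\Omega$. For each $Q$, let $B$ be the concentric ball of radius $\rho$, and let $R$ be given by Proposition 4.3. We may write $H_i=\{\xi_i\cdot x>b_i\}$ with $|\xi_i|=1$ and $|b_i|\le C$. Then

$$
U_R=\tfrac12\sum_ic_i(\xi_i\cdot x-b_i)_+^2
$$

satisfies $\Delta U_R=R$ and $|D^2U_R|\le C\bar a$. In $B$, write $U-U_R=U_1+U_2$ with $U_1\in H_0^1(B)$ and $U_2$ harmonic. The $H^2$ estimate for the Laplacian gives

$$
\rho^{-1}\|DU_1\|_{L^2(B)}+\|D^2U_1\|_{L^2(B)}\le C\|E\|_{L^2(2B)},\qquad \|D^2U_2\|_{L^2(B)}\le C\big\||D^2U|+a\big\|_{L^2(2B)} .
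$$

Divide $Q$ into $m^d$ equal cubes, where $m=\lceil\ell^{-1/d}\rceil$. Let $Y$ be the continuous tensor-product Lagrange interpolant of $DU_2$ of degree $d$ on these cubes. Interior estimates for harmonic functions give

$$
\rho^{-1}\|Y-DU_2\|_{L^2(Q)}+\|\nabla(Y-DU_2)\|_{L^2(Q)}\le Cm^{-d}\|D^2U_2\|_{L^2(B)}\le C\ell\|D^2U_2\|_{L^2(B)} .
$$

Put $V_Q=DU_R+Y$ and $V_0=\sum_Q\chi_QV_Q$. The balls $2B$ have bounded overlap and $|\nabla\chi_Q|\le C/\rho$. So (4.2) gives

$$
\|V_0-DU\|_{H^1(\Omega)}\le C\ell\,|\log\ell|^{1/2}. \tag{A.1}
$$

Expand $\chi_Q$ and $Y$ in truncated powers. Each entry of $V_0$ becomes a linear combination of $O(\ell^{-d-1})$ products, with coefficients bounded by a fixed power of $1/\ell$. Each product has at most $d^2+d$ factors $(\xi\cdot x-b)_+$, with $|\xi|=1$ and $|b|\le C$.

*Step 2. Realization by tanh.* Replace each factor $t_+$ by

$$
\delta^{-1}\tanh(\delta t)\cdot\tfrac12\big(1+\tanh(t/\delta)\big).
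$$

This changes each product by $O(\delta^{1/2})$ in $H^1(\Omega)$. The result is a product $y_1\cdots y_J$ with $J\le2(d^2+d)$. Each $y_i$ is an affine function of one neuron, is bounded, and has gradient $O(1/\delta)$.

We multiply by finite differences, as in [8]. Choose $t_0$ with $\tanh^{(J)}(t_0)\ne0$. Then

$$
\delta^{-2J}\sum_{S\subset\{1,\dots,J\}}(-1)^{J-|S|}\tanh\Big(t_0+\delta^2\sum_{i\in S}y_i\Big)=y_1\cdots y_J\int_{[0,1]^J}\tanh^{(J)}(t_0+\delta^2s\cdot y)\,ds .
$$

Divided by $\tanh^{(J)}(t_0)$, this equals $y_1\cdots y_J$ up to $O(\delta^2)$ in $C^1$ on bounded sets of $y$. Each original product is therefore approximated within $O(\delta^{1/2})$ in $H^1(\Omega)$ by a network with two hidden layers and $O(1)$ parameters, all bounded by a fixed power of $1/\delta$.

Take $\delta$ to be a sufficiently high power of $\ell$, and add these networks in parallel. The resulting network satisfies (A.1) and has $O(\ell^{-d-1})$ nonzero parameters, polynomially bounded in $1/\ell$. Choosing $\ell=CN^{-1/(d+1)}$ proves the theorem for large $N$. For bounded $N$ the zero network suffices. $\square$

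**Remark A.1.** Let $d=3$ and let $\partial\Omega$ be connected. The rate then holds separately for the two components used in [13]. These are $\nabla\phi^*$ and $\tau^*=\sigma-\nabla\phi^*$, where $\Delta\phi^*=f$ and $\phi^*\in H_0^1(\Omega)$.

Indeed, let $U$ be the potential of the whole extension from Lemma 2.3. Since $|\nabla\cdot v|\le CG(v)$, both $\nabla\cdot U$ and $\phi^*$ are bounded in $H^2(\Omega)$. The field $\tau^*+\nabla\times\nabla\times U=\nabla(\nabla\cdot U-\phi^*)$ is divergence free and bounded in $H^1$. By [7] it is the curl of a field bounded in $H^2$. The proof above approximates $\nabla\times U$ in $H^1$. The remaining $H^2$ potentials are approximated in $H^1$ at rate $N^{-1/3}$ by multilinear splines, and hence by networks as in Step 2.
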